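# Unlearning in Optimistic Natural Policy Gradient: a Tight Logarithmic Law for the Last Iterate

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-policy agents sometimes lose a good policy during long training runs, which guarantees for the average iterate cannot exclude. This paper determines how much Optimistic NPG (Liu et al., 2023), an algorithm that discards every batch of data, can unlearn. If the critic is optimistic and $\epsilon$-accurate on the current policy, then over $K$ updates the value never falls more than $O(\epsilon\log K)$ below an earlier value, and the last iterate is near-optimal. The logarithm is necessary. We construct an exact linear MDP on which the unmodified algorithm learns a near-optimal policy and later collapses to a constant-suboptimal one, although every confidence bound holds. Such a collapse takes exponentially many updates, whereas the step size of TRPO permits one after polynomially many. A small decay of the logits removes the dependence on $K$. As an application, we give an efficient algorithm for linear MDPs whose policy in *every* episode $t$ is $\tilde O(t^{-1/2})$-optimal.

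## 1 Introduction

Policy optimization methods such as TRPO and PPO (Schulman et al., 2015, 2017) were designed around the ideal of monotone improvement. In long runs, however, their performance can rise and then collapse (Dohare et al., 2023). The theory of policy optimization with exploration and function approximation says little about this. It bounds the regret, or the value of a randomly chosen iterate, and both measures allow occasional iterates to be very poor.

The issue is sharpest for Optimistic NPG (Liu et al., 2023). Most optimistic algorithms accumulate data, so their uncertainty shrinks over time. Optimistic NPG computes its bonus from the latest batch alone. Resolved uncertainty can therefore return, and the critic pulls the policy toward inferior actions for as long as training continues. This suggests the following question:

> *How much can an optimistic learner that **discards its data** unlearn, and **how quickly**?*

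We answer it with matching upper and lower bounds.

**Table 1.** Which policies are guaranteed to be $\epsilon$-optimal. Factors of $H$ and logarithms are omitted.

| Work | Setting | Episodes | Guarantee holds for |
|---|---|---|---|
| Liu et al. (2023) | linear, general | $d^2/\epsilon^3$ (linear) | a random iterate |
| Cassel and Rosenberg (2024) | linear | $d^3/\epsilon^2$ | the average iterate |
| Tan et al. (2025) | general | $d\log\lvert\mathcal F\rvert/\epsilon^2$ | the average iterate |
| Liu, Li, Wang and Yang (2024) | tabular, inefficient | $\mathrm{poly}(\lvert\mathcal S\rvert,\lvert\mathcal A\rvert)/\epsilon^2$ | all later episodes |
| **Theorem 1** | linear, general | $d^2/\epsilon^3$ (linear) | the last iterate |
| **Theorem 5** | linear, efficient | $d^3/\epsilon^2$ | all later episodes |

- **A logarithmic law.** Optimistic NPG unlearns at most $O(\epsilon\log K)$ in $K$ updates, under the same condition on the critic that Liu et al. use (Theorem 1).
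- **Collapse of the actual algorithm.** The bound is attained by their least-squares critic, with sampled data, in a linear MDP of horizon three and dimension $\mathrm{poly}(1/\epsilon)$ (Theorem 3). This is our main technical result.
- **The role of the actor.** With TRPO's step size, a critic satisfying the same condition can cause a fast and lasting collapse (Theorem 4). With decaying logits, the guarantee is uniform in time (Theorem 2).
- **A guarantee for every episode.** To our knowledge, Theorem 5 is the first uniform last-iterate guarantee for linear MDPs. Its exponent $1/2$ is optimal.

### 1.1 Related works

**Policy optimization.** Optimistic policy optimization was developed by Cai et al. (2020), Shani et al. (2020), Agarwal et al. (2020) and Zanette et al. (2021). The rate $\epsilon^{-2}$ has since been reached for linear MDPs (Sherman et al., 2024; Cassel and Rosenberg, 2024), general function classes (Tan et al., 2025) and parametric actors (Lin et al., 2026). All these guarantees concern averages or mixtures. Our logit decay is the actor update of entropy-regularized NPG (Cen et al., 2022), used with an unregularized critic.

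**Last iterates.** The passage from averages to the last iterate in Theorem 1 is the suffix argument of Shamir and Zhang (2013) for convex optimization. We observe that optimism supplies the inequality that convexity supplies there. Harvey et al. (2019) showed that the logarithm is necessary for subgradient descent, using dimension equal to the number of steps. Our lower bound uses a different construction. Uniform last-iterate guarantees were introduced by Liu, Li, Wang and Yang (2024). Their tabular algorithm eliminates deterministic policies, whereas ours plays stochastic Markov policies.

## 2 Preliminaries

**MDP.** We consider finite episodic MDPs with a layered state space, $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. Rewards lie in $[0,1]$ and have means $R_h$. The transition kernels are $\mathbb P_h$ for $h<H$.

**Linear MDP.** In a linear MDP (Jin et al., 2020) there are known features $\phi_h(s,a)\in\mathbb R^d$ of norm at most one such that $R_h=\langle\phi_h,w_h^\star\rangle$ and $\mathbb P_h(s'\mid s,a)=\langle\phi_h(s,a),\psi_h(s')\rangle$. Moreover, $\|w_h^\star\|\le\sqrt d$ and $\|\sum_{s'}V(s')\psi_h(s')\|\le\sqrt d$ for every $V$ with values in $[0,1]$.

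**Policy and value.** We write $V^\pi$ for the value of a Markov policy $\pi$ at $s_1$, and $\pi^\star$ for an optimal policy. The Bellman operator is
$$(\mathcal T_h^\pi f)(s,a)=R_h(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot\mid s,a),\,a'\sim\pi_{h+1}(\cdot\mid s')}f(s',a'),$$
where the second term is zero for $h=H$.

**Learning objective.** Let $\mathrm{Gap}_k=V^{\pi^\star}-V^{\pi^k}$. We study the individual gaps, and the amount unlearned,
$$\mathrm{Drop}_K=\max_{j\le k\le K}\big(V^{\pi^j}-V^{\pi^k}\big).$$

## 3 The Last Iterate of Optimistic NPG

### 3.1 Algorithm

Algorithm 1 adds a decay parameter $\gamma\in[0,1)$ to Optimistic NPG. The algorithm of Liu et al. is the case $\gamma=0$.

> **Algorithm 1 (Optimistic NPG).** Input: step size $\eta$, period $m$, batch size $N$, decay $\gamma$. Set $\ell^1=0$. For $k=1,2,\dots$:
> 1. Let $\pi_h^k(a\mid s)\propto\exp\ell_h^k(s,a)$.
> 2. If $k\equiv1\pmod m$, replace $\mathcal D$ by $N$ new trajectories of $\pi^k$.
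> 3. Compute the optimistic evaluation $\overline Q^k=\mathrm{OPE}(\pi^k,\mathcal D)$.
> 4. Set $\ell^{k+1}=(1-\gamma)(\ell^k+\eta\overline Q^k)$.

For linear MDPs, Liu et al. use the following critic.

> **Subroutine 1 (linear OPE).** Split $\mathcal D$ into equal parts $\mathcal D_1,\dots,\mathcal D_H$ and set $\overline V_{H+1}=0$. For $h=H,\dots,1$, compute
> $$\Sigma_h=\sum_{\mathcal D_h}\phi_h\phi_h^\top,\qquad \hat\theta_h=(I+\Sigma_h)^{-1}\sum_{\mathcal D_h}\phi_h\big(r_h+\overline V_{h+1}(s_{h+1})\big),\qquad b_h=\alpha\|\phi_h\|_{(I+\Sigma_h)^{-1}},$$
> $$\overline Q_h=\mathrm{Truncate}_{[0,H-h+1]}\big(\langle\hat\theta_h,\phi_h\rangle+b_h\big),\qquad \overline V_h(s)=\langle\pi_h(\cdot\mid s),\overline Q_h(s,\cdot)\rangle.$$

This is the truncation used in their proofs. Their pseudocode truncates to $[0,H]$, and Theorem 3 holds for either choice.

### 3.2 Theoretical guarantee

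**Condition 1 (Liu et al., 2023).** At iteration $k$, the functions $\overline Q_h^k$ take values in $[0,H]$ and satisfy:

- **(1A) Optimism:** $\overline Q_h^k\ge\mathcal T_h^{\pi^k}\overline Q_{h+1}^k$ everywhere, for all $h$.
- **(1B) Consistency:** $\overline V_1^k(s_1)-V^{\pi^k}\le\epsilon$.

Propositions 1–3 of Liu et al. show that, when $\eta m\le H^{-2}$, a batch size $N=\tilde O(L/\epsilon^2)$ ensures Condition 1 at $K$ given iterations with probability $1-\delta$. Up to powers of $H$, the quantity $L$ is $|\mathcal S|A$ for tabular MDPs and $d^2$ for linear MDPs. For a value-closed class $\mathcal F$ of eluder dimension $d_E$, it is $d_E\log|\mathcal F|$.

Their proofs use only two facts about the actor: step $h$ is updated from $\overline Q_h$ alone, and $|\ell^{k+1}-\ell^k|\le\eta H$. Both remain true for $\gamma>0$, because induction gives $0\le\ell^k\le\eta H/\gamma$.

Throughout, let
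$$\bar\epsilon=\epsilon+\frac{\eta H^3}{8}+\frac{\gamma H\log A}{\eta}.$$

**Theorem 1.** *If Condition 1 holds at iterations $1,\dots,k$, then*

*(a) $\mathrm{Gap}_k\le\mathrm{Gap}_j+\bar\epsilon\,(2+\log(k-j))$ for every $j<k$;*

*(b) $\mathrm{Gap}_k\le\dfrac{H\log A}{\eta k}+\bar\epsilon\,(2+\log k)$.*

With the original tuning $\gamma=0$, $\eta=\epsilon/H^3$ and $K=\Theta(H^4\log A/\epsilon^2)$, this has two consequences.

- The last iterate is $\tilde O(\epsilon)$-optimal with probability $1-\delta$. Random selection of an iterate and repeated runs are both unnecessary.
- No policy is worse than an earlier one by more than $\tilde O(\epsilon)$, even while the algorithm explores.

A positive decay makes the guarantee independent of $k$.

**Theorem 2.** *Let $\gamma>0$ and $W=\lceil1/\gamma\rceil+\lceil\gamma^{-1}\log(1+H^2/\bar\epsilon)\rceil$. Suppose $k\ge W$ and Condition 1 holds at iterations $k-W+1,\dots,k$. The earlier critics may be arbitrary functions with values in $[0,H]$. Then*
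$$\mathrm{Gap}_k\le\bar\epsilon\,(4+\log(1/\gamma)).$$

Taking $\eta=\epsilon/H^3$ and $\gamma=\epsilon^2/(H^4\log A)$ gives $\bar\epsilon\le3\epsilon$. One fixed batch size then makes any given iterate $k\ge W$ near-optimal with probability $1-\delta$. This remains true if the environment changed, or the data were corrupted, before the last $W+m$ iterations.

## 4 Examples

### 4.1 Collapse in a linear MDP

The logarithm in Theorem 1 might seem to require an adversarial critic. In fact Subroutine 1 attains it.

**Theorem 3.** *There are absolute constants $c,C>0$ such that for every $\Delta\in(0,c]$ there is a dimension $d\le\Delta^{-C}$ with the following property. Let $1\le J\le1/(8\Delta)$ be an integer, and suppose*
$$\gamma=0,\qquad \eta\ge\Delta,\qquad \eta m\le\tfrac19,\qquad \alpha\ge\sqrt d,\qquad \alpha^2d\le N\le c\,\alpha^2d/\Delta .$$
*Then there is a $d$-dimensional linear MDP with $H=3$ and $A\le\Delta^{-C}$ on which, with probability at least $1-e^{-1/\Delta}$, Algorithm 1 with Subroutine 1 reaches an iteration $k\le C^J\Delta^{-3}$ such that Condition 1 holds with $\epsilon=20\Delta$ at iterations $1,\dots,k$, and*
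$$\frac1k\sum_{i\le k}\mathrm{Gap}_i\le25\eta,\qquad\text{but}\qquad \mathrm{Gap}_k\ge\frac{J\Delta}{3}.$$

We highlight two choices of parameters.

- Take $\eta=\Delta$ and $J=\Theta(\min\{1/\Delta,\log K\})$. Together with Theorem 1, this shows that for small $\epsilon$, $H=3$ and $K\ge\Delta^{-6}$, the worst case is
$$\mathrm{Drop}_K=\Theta\big(\min\{1,\ \epsilon\log K\}\big).$$
- Tune $\alpha,N,\eta,m$ as Liu et al. prescribe for a small target accuracy $\epsilon_0$ and fixed $\delta$, and do not stop the algorithm. Then $N/(\alpha^2d)=\tilde\Theta(\epsilon_0^{-2})$, so the theorem applies with $\Delta=\epsilon_0^3$. The policy becomes $O(\epsilon_0)$-optimal and later has gap at least $1/25$.

The construction is a ladder of arms, each $\Delta$ worse than the previous one. A bonus of $4\Delta$ moves the policy down one rung and buries the logit of the rung above. The bonus then disappears, and the process repeats. Buried arms are recovering in the meantime, so successive descents must take geometrically less time.

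The MDP generates this schedule itself. A rare state with a relatively long feature vector affects $\Sigma_h$ strongly but contributes little value. One action can therefore switch off another action's bonus without receiving that bonus, and we build a clock from such switches.

### 4.2 Trust-region step sizes

Before its line search, TRPO scales the natural gradient so that the quadratic approximation of the KL divergence equals a radius $\kappa^2/2$. For $H=1$ this replaces $\eta$ by
$$\eta_k=\kappa\Big/\sqrt{\mathrm{Var}_{a\sim\pi^k}\overline Q^k(a)},\tag{1}$$
which amounts to normalizing the advantages.

**Theorem 4.** *Let $J\ge10$, $\Delta=1/(2J)$ and $0<\kappa\le1/10$. There are a $(J+1)$-armed bandit and a critic that always satisfies Condition 1 with $\epsilon=5\Delta$, such that Algorithm 1 with $\gamma=0$ and step sizes (1) behaves as follows. It first reaches a $\Delta$-optimal policy. Within $O(J^2+J/\kappa)$ iterations, it then begins a run of at least $e^J/\kappa$ consecutive iterates with gap at least $1/3$.*

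Hence even the guarantee for a random iterate does not extend to (1), however small the radius. Unlike Theorem 3, this example uses an adversarial critic.

### 4.3 A near-optimal policy in every episode

Theorem 1 does not depend on how Condition 1 is enforced. For linear MDPs we can enforce it more cheaply with a policy cover that is refreshed rarely, an idea from Agarwal et al. (2020) and Zanette et al. (2021).

Run Algorithm 1 with Subroutine 1 and $\gamma=0$ in phases $i=1,2,\dots$. Phase $i$ has $K_i$ iterations and uses
$$\epsilon_i=2^{-i}H,\quad \eta=\epsilon_i/H^3,\quad m=2^i,\quad K_i=\lceil H^4\log A/\epsilon_i^2\rceil,\quad \iota=\log(2^idK_i/\delta),\quad \alpha=\Theta(H\sqrt{d\iota}).$$
It starts from the last iterate of the previous phase, with an empty dataset and an empty list $\Pi$. Whenever $k\equiv1\pmod m$, step 2 is replaced by the following test.

> **Subroutine 2 (lazy refresh).** Run $\pi^k$ for $n_0=\Theta(H^2\iota/\epsilon_i)$ episodes and average $X=\sum_h\min\{b_h(s_h,a_h),H\}$. If the average is at most $\epsilon_i/12$, continue. Otherwise append $\pi^k$ to $\Pi$, rebuild each $\mathcal D_h$ from $n=\Theta(H\alpha^2\iota/\epsilon_i^2)$ new trajectories of each entry of $\Pi$, and repeat the test.

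**Theorem 5.** *In any linear MDP, with probability at least $1-\delta$, simultaneously for all $t\ge1$, the Markov policy executed in episode $t$ has gap*
$$\tilde O\Big(\sqrt{(d^3H^6+H^5\log A)/t}\Big).$$
*The computation up to episode $t$ is polynomial in $d,H,A$ and $t$.*

## 5 Conclusions

Optimistic NPG unlearns at a logarithmic rate. This is slow enough to make its last iterate reliable for every polynomial training budget, but it does lead to collapse in the long run. Normalized steps can make collapse exponentially faster, while decaying logits remove the growth with time.

We do not know whether the tabular critic admits a similar collapse, or whether Theorem 4 can be realized by Subroutine 1. The polynomial exponents in Theorem 3 are large, and we have not optimized them.

## A Proofs of Theorems 1 and 2

For a Markov policy $u$, let
$$\Phi_k(u)=\sum_h\mathbb E_{s_h\sim u}\,\mathrm{KL}\big(u_h(\cdot\mid s_h)\,\|\,\pi_h^k(\cdot\mid s_h)\big).$$
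All lemmas are proved in Appendix C.

**Lemma 1 (one update).** *If Condition 1 holds at iteration $k$, then for every $u$,*
$$\eta(V^u-V^{\pi^k})\le\Phi_k(u)-\Phi_{k+1}(u)+\eta\bar\epsilon.$$
*Moreover, $\Phi_{k+1}(\pi^\star)\le(1-\gamma)\Phi_k(\pi^\star)+\eta\bar\epsilon$.*

Fix $k$. Let $S_n$ be the average gap of the last $n$ iterates, and let $j=k-n+1$ be the first of them. Sum Lemma 1 over these iterations, once with $u=\pi^\star$ and once with $u=\pi^j$. Since $\Phi_j(\pi^j)=0$,
$$S_n\le\frac{\Phi_j(\pi^\star)}{\eta n}+\bar\epsilon,\qquad S_n\le\mathrm{Gap}_j+\bar\epsilon.\tag{2}$$
The second inequality gives $(n-1)S_{n-1}=nS_n-\mathrm{Gap}_j\le(n-1)S_n+\bar\epsilon$. Iterating, as in Shamir and Zhang (2013),
$$\mathrm{Gap}_k=S_1\le S_n+\bar\epsilon\sum_{i=1}^{n-1}\frac1i.\tag{3}$$
Theorem 1(a) follows from (2) and (3). Part (b) follows with $n=k$ and $\Phi_1(\pi^\star)\le H\log A$. For any other initial policy of full support, the same proof applies with $\Phi_1(\pi^\star)$ in place of $H\log A$ in the first term of (b).

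For Theorem 2, the bound $0\le\ell^i\le\eta H/\gamma$ gives, at every iteration $i$,
$$\Phi_i(\pi^\star)\le H\log A+\eta H^2/\gamma\le(\eta/\gamma)(\bar\epsilon+H^2).$$
Apply the second part of Lemma 1 to the first $\lceil\gamma^{-1}\log(1+H^2/\bar\epsilon)\rceil$ iterations of the window. Afterwards $\Phi(\pi^\star)\le2\eta\bar\epsilon/\gamma$. For the remaining $n=\lceil1/\gamma\rceil$ iterations, (2) gives $S_n\le3\bar\epsilon$, and (3) completes the proof. ∎

## B Proofs for Examples

### B.1 Proof of Theorem 3 (collapse)

We take $c\le10^{-8}$ sufficiently small, and set
$$\Gamma=\Delta^{-6},\quad \omega=\log\Gamma,\quad M=150(J+4),\quad B=\lceil200/\Delta\rceil,\quad D=\lceil\Gamma^{12}\rceil,\quad d=BD,\quad A=(J+1)\lceil\Gamma^6\rceil.$$

**Options.** Actions matter only at step 2. There they are grouped into *options*, and the actions within an option are identical. Rewards are deterministic, and vanish at steps 1 and 3.

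- The *ladder state* has options $j=0,\dots,J$ of equal size, called arms. Arm $j$ has reward $(J-j)\Delta$. Its probability under the policy is denoted by $q_j$.
- The *clock states* are indexed by $i=-M,\dots,J$. Clock $i$ has an option $i^+$, consisting of one action with reward $17\Delta$. Its other actions form an option $i^-$ with reward $0$. The probability of $i^+$ is denoted by $p_i$.

**Gates.** A gate $g$ consists of a target option $e_g$, an amplitude $\beta_g$ and an input $z_g=\sum_e w_{g,e}\pi(e)$. Here $\pi(e)$ is the probability of option $e$ at its own state. We use the following gates.

| Gate | Indices | Target | Amplitude | Input |
|---|---|---|---|---|
| $\mathrm{wait}_i$ | $-M<i\le J$ | $i^-$ | $18\Delta$ | $\Gamma^2p_{i-1}$ |
| $\mathrm{hold}_i$ | $1\le i\le J$ | $i^+$ | $2\Delta$ | $\Gamma^7p_i+\Gamma^2p_{i-2}$ |
| $\mathrm{push}_j$ | $0\le j\le J$ | arm $j$ | $4\Delta$ | $\Gamma^2p_j$ |
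| $\mathrm{floor}_j$ | $0\le j\le J$ | arm $j$ | $1/3$ | $\Gamma^2p_j+\Gamma^2q_j$ |

There are at most $B$ options and at most $B$ gates. Each option is the target of at most two gates.

**The MDP.** At step 1, all actions have the same standard basis vector as their feature. The next state is the ladder state with probability $1/2$. For each option $e$, with probability $\Gamma^{-9}$ it is a *calibration state*, at which every action acts as $e$. The remaining probability is shared equally among the clock states. Let $\nu_e\ge\Delta^2$ be the probability of the ladder or clock state that owns $e$.

At step 2, distinct options have distinct standard basis vectors as features.

At step 3, gate $g$ owns $D$ standard basis vectors $\mathbf e_{g,1},\dots,\mathbf e_{g,D}$, and features do not depend on the action. Put $n=N/3$. Option $e$ leads to the following states.

- For each gate $g$ with target $e$ and each $l\le D$, with probability $1/(3D)$, it leads to a *prize state* with feature $(3\beta_g/\alpha)\,\mathbf e_{g,l}$.
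- For every gate $g$ and each $l\le D$, with probability $1/(\Gamma d)$, it leads to a *rare state* with feature $\sqrt{\Gamma d\,w_{g,e}/(n\nu_e)}\;\mathbf e_{g,l}$.
- Otherwise it leads to a state with feature $0$.

Since $\alpha^2\ge d$ and $n\ge d^2/3$, all step-3 features have squared norm at most $\Gamma^9/d\le\Gamma^{-3}$. Steps 1 and 2 have one-hot features, and step 3 has zero reward. This is therefore a linear MDP with the required norm bounds.

**The dynamics.** Assign time $t_k=\eta\Delta(k-1)$ to iteration $k$, and interpolate the logits linearly. On $[t_k,t_{k+1})$, each logit of option $e$ has slope $\overline Q_2^k(e)/\Delta$. The quantities $p_i,q_j,z_g$ become functions of $t$. Call a gate *on* when $z_g(t)\le2/\Gamma$ and *off* when $z_g(t)\ge\Gamma/2$.

**Lemma 2 (the critic implements the gates).** *With probability at least $1-e^{-1/\Delta}$, the following holds for all $k\le e^{1/\Delta^2}$ and $t\in[t_k,t_{k+1})$. There are numbers $v_g\in[0,1]$, with $v_g\ge0.99$ if $g$ is on and $v_g\le\Delta^2$ if $g$ is off, such that every option $e$ satisfies*
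$$0\le\overline Q_2^k(e)-R_2(e)-\sum_{g:\,e_g=e}\beta_gv_g\le\Delta^2.\tag{4}$$
*Moreover, $\sum_jq_j(t)\big(\overline Q_2^k(j)-R_2(j)\big)\le5\Delta$, and Condition 1 holds with $\epsilon=20\Delta$.*

From now on we work on this event. All times considered below are at most $e^{O(1/\Delta)}$, and so lie in the range of the lemma.

Let $x_i=\log(p_i/(1-p_i))$, so that $x_i(0)\in[-7\omega,-6\omega]$. Call clock $i$ *low* if $x_i\le-3\omega$, which implies $\Gamma^2p_i\le1/\Gamma$. Call it *high* if $x_i\ge-\omega$, which implies $\Gamma^2p_i\ge\Gamma/2$. Let $T_i$ be the first time at which $x_i=-3\omega$, and put $\tau_i=T_i-T_{i-1}$.

**Lemma 3 (the clock).** *Clock $i$ is low on $[0,T_i]$ and high from time $T_i+\omega$ on. Furthermore, $T_J\le6\cdot2^M\omega$, and*
$$40\omega\le\tau_j\le\tau_{j-1}/5\qquad\text{for }1\le j\le J.$$

**Waiting arms stay available.** We claim that
$$q_j(t)\ge\Gamma^{-3}\qquad\text{for }t\le T_j.\tag{5}$$
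This holds at $t=0$. If $t\le T_j$ and $q_j\le\Gamma^{-3}$, then $\mathrm{floor}_j$ is on, so $\overline Q_2(j)\ge0.33$. By Lemma 2, $\sum_iq_i\overline Q_2(i)\le1/8+5\Delta$. Hence $\log q_j$ is increasing at such times, which proves (5).

**Abandoned arms stay buried.** Let $y_j$ be the logit of arm $j$, and fix $i<J$. From time $T_i+\omega$ on, both gates of arm $i$ are off, so $\dot y_i\le J-i+2\Delta$. On $[T_{j-1},T_j]$ the gate $\mathrm{push}_j$ is on, so $\dot y_j\ge J-j+3.96$. Wherever both bounds apply,
$$\dot y_j-\dot y_i\ge3-(j-i).$$

Compare arm $i$ with arm $i+1$ on $[T_i+\omega,T_{i+1}]$, then with arm $i+2$ on $[T_{i+1},T_{i+2}]$, and so on. By (5), at the start of each interval the new arm trails every other arm by at most $3\omega$. Thus, at time $T_J$,
$$y_J-y_i\ge2(\tau_{i+1}-\omega)+\sum_{r=2}^{J-i}(3-r)\tau_{i+r}-3\omega(J-i).$$
By Lemma 3, the sum is at least $-\tau_{i+1}\sum_{r\ge4}(r-3)5^{1-r}=-\tau_{i+1}/80$. The same lemma gives $\tau_{i+1}\ge40\omega\cdot5^{J-i-1}\ge40\omega(J-i)$. Therefore $y_J-y_i\ge\tau_{i+1}\ge40\omega$.

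**Conclusion.** Choose $k$ with $t_k\le T_J<t_{k+1}$. One update changes probabilities by a factor of at most two, so $\pi^k$ plays arm $J$ with probability at least $1-2J\Gamma^{-40}$. The ladder state has probability $1/2$, and hence $\mathrm{Gap}_k\ge J\Delta/3$.

The bound on $T_J$ gives $k\le C^J\Delta^{-3}$. Finally, $\eta\Delta k>40\omega$ and $\log A\le8\omega$. By (2), the average gap is then at most $0.6\Delta+20\Delta+27\eta/8\le25\eta$. ∎

### B.2 Proof of Theorem 4 (trust-region step sizes)

Arm $j\in\{0,\dots,J\}$ has reward $r_j=(J-j)\Delta$, logit $y_j$ and probability $q_j$.

**Learning.** At first the critic is exact, so $q_j\propto e^{-\sigma j}$ for an increasing parameter $\sigma$. While $\sigma\le1$, no arm has probability above $3/4$, so the variance of the arm index lies in $[1/9,J^2]$. Each update therefore increases $\sigma$ by between $\kappa/J$ and $3\kappa$. We stop as soon as $\sigma\ge1$. Then $\sigma\le2$, and the gap is at most $\Delta\sum_rre^{-r}\le\Delta$.

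**Descending.** Put $U_{J-1}=e^{3J}$ and $U_j=e^{2U_{j+1}}$. In stage $j=1,\dots,J-1$, the critic reports $r_i$ for arms $i<j$ and $r_j+2\Delta$ for arms $i\ge j$. The latter arms keep their probability ratios. The critic is thus optimistic, with on-policy error at most $\Delta\sum_{r\ge0}(r+2)e^{-r}\le5\Delta$.

The difference $x=y_j-y_{j-1}$ starts at $-\sigma$ and increases by $\eta_k\Delta$ per update. The stage ends once $x\ge U_j$.

We show by induction over updates that, throughout stage $j$, every arm $i\le j-2$ trails arm $j$ by at least $2U_j$. Suppose this holds and $x<U_j$. Then $q_j\ge1/10$, and
$$\frac{e^{-x}}{100}\le q_{j-1}q_j\le\frac{\mathrm{Var}\,\overline Q^k}{\Delta^2}\le e^{-x}+J^3e^{-2U_j}\le2e^{-x}.$$
Consequently
$$\tfrac12\kappa e^{x/2}\le\eta_k\Delta\le e^{x/2}.\tag{6}$$
So $x$ increases by at most $2+U_j+e^{U_j/2}\le e^{U_j}$ during stage $j$.

Arm $i$ trails arm $i+1$ by at least $U_{i+1}$ at the end of stage $i+1$. Each later stage $l$ reduces its deficit, now measured against arm $l$, by at most $2+Je^{U_l}$. These reductions total at most $J(2+Je^{U_{i+2}})\le U_{i+1}/2$. Since $U_{i+1}/2\ge2U_j$, the induction is complete.

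By (6), $x$ exceeds $\max\{40,4\log(2/\kappa)\}$ after $O(1/\kappa)$ updates. From then on, one update takes $x$ to at least $e^{x/4}$, and two updates take it to at least $e^{2x}$. Each stage therefore lasts $O(1/\kappa+J)$ updates.

**Staying collapsed.** Finally, the critic reports $2\Delta$ for the less likely of arms $J-1$ and $J$, reports $\Delta$ for the other, and is exact elsewhere. This satisfies Condition 1.

As long as these two arms have total probability at least $0.9$ and logits within $2$ of each other, we have $\eta_k\Delta\le4\kappa$. Their logits then remain within $2$, and any other arm gains at most $4\kappa J$ on arm $J-1$ per update. The initial deficits are at least $e^{3J}$, so both properties persist for $\lceil e^J/\kappa\rceil$ updates. Throughout, the gap is at least $0.9(1/2-\Delta)>1/3$. ∎

### B.3 Proof of Theorem 5 (every episode)

**Lemma 4 (lazy refresh).** *With probability at least $1-2^{-i}\delta$, Condition 1 holds with $\epsilon=\epsilon_i$ throughout phase $i$, and the phase uses $\tilde O((d^3H^6+H^5\log A)/\epsilon_i^2)$ episodes.*

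Assume these events for all phases. By Lemma 1, $\Phi(\pi^\star)$ grows by at most $K_i\eta\bar\epsilon=O(H\log A)$ in each phase. It is therefore $O(iH\log A)$ at the start of phase $i$. By (2) and (3), the last iterate of phase $i$ has gap $O(\epsilon_i(i+\log K_i))$.

Theorem 1(a) now shows that *every* iterate of phase $i+1$ has gap $O(\epsilon_{i+1}(i+1+\log K_{i+1}))$. The corresponding bound for phase 1 is trivial.

Every policy executed in a phase is an iterate of that phase. If episode $t$ belongs to phase $i$, then Lemma 4 gives $t\le\tilde O((d^3H^6+H^5\log A)/\epsilon_i^2)$. Also $2^i=O(t)$, since each phase $j$ uses at least $2^j$ episodes. Solving for $\epsilon_i$ proves the rate. Policies are evaluated from the stored critics, of which there are $O(H^24^i\log A)$, so the computation is polynomial. ∎

## C Proofs of Lemmas

### C.1 Proof of Lemma 1

The policy-difference identity (Cai et al., 2020; Shani et al., 2020; Lemma 1 of Liu et al., 2023) states that
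$$V^u-\overline V_1^k(s_1)=\sum_h\mathbb E_u\langle u_h-\pi_h^k,\overline Q_h^k\rangle-\sum_h\mathbb E_u\big[\overline Q_h^k-\mathcal T_h^{\pi^k}\overline Q_{h+1}^k\big].$$
By Condition 1, the first sum is at least $V^u-V^{\pi^k}-\epsilon$.

Fix a state, and let $\tilde\pi\propto\pi^ke^{\eta\overline Q^k}$. Hoeffding's lemma gives
$$\mathrm{KL}(u\|\tilde\pi)\le\mathrm{KL}(u\|\pi^k)-\eta\langle u-\pi^k,\overline Q^k\rangle+\eta^2H^2/8.$$
Define $\tilde\Phi(u)$ like $\Phi_k(u)$, with $\tilde\pi$ in place of $\pi^k$. Summing along trajectories of $u$ yields
$$0\le\tilde\Phi(u)\le\Phi_k(u)-\eta(V^u-V^{\pi^k})+\eta\epsilon+\eta^2H^3/8.$$
Next, $\pi^{k+1}=\tilde\pi^{1-\gamma}/Z$, where $Z\le A^\gamma$ by concavity. Hence
$$\mathrm{KL}(u\|\pi^{k+1})=(1-\gamma)\mathrm{KL}(u\|\tilde\pi)+\gamma\sum_au(a)\log u(a)+\log Z\le(1-\gamma)\mathrm{KL}(u\|\tilde\pi)+\gamma\log A.$$
Thus $\Phi_{k+1}(u)\le(1-\gamma)\tilde\Phi(u)+\gamma H\log A$. The first claim follows from $\tilde\Phi\ge0$, and the second from $V^{\pi^\star}\ge V^{\pi^k}$. ∎

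### C.2 Proof of Lemma 2

Fix $k$, and condition on the history before the current batch was collected. Let $\pi'$ be the collecting policy and $z'_g$ its gate inputs. Between collection and time $t_{k+1}$, every logit increases by an amount in $[0,3\eta m]\subseteq[0,1/3]$. So $z'_g$ and $z_g(t)$ are within a factor of two.

**Step 3.** The feature of option $e$ appears at step 2 with probability $\mu(e)=\nu_e\pi'(e)+\Gamma^{-9}$. The matrix $\Sigma_3$ is diagonal. Its entry $\Sigma_{g,l}$ is a sum of independent terms in $[0,\Gamma^{-3}]$, with mean
$$\mathbb E\Sigma_{g,l}=z'_g+\Gamma^{-9}\sum_e\frac{w_{g,e}}{\nu_e}+\frac{N}{\alpha^2D}\,\beta_g^2\mu(e_g).$$
The middle term is at most $1/\Gamma$, and $N/(\alpha^2D)\le201c/\Delta^2$.

Suppose $z'_g\le4/\Gamma$, as is the case whenever $g$ is on. Then $\beta_g^2\mu(e_g)\le324\Delta^2$. For floor gates this follows from $\mu(e_g)\le5\Gamma^{-3}$, and for the other gates from $\beta_g\le18\Delta$. The mean is therefore at most $0.002$.

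Suppose instead that $z'_g\ge\Gamma/4$, as is the case whenever $g$ is off. Then the mean is at least $\Gamma/4$.

By Chernoff's inequality, except with probability $e^{-\Omega(\Gamma^3)}$, we have $\Sigma_{g,l}\le0.02$ in the first case and $\Sigma_{g,l}\ge\Gamma/8$ in the second. Hence
$$v_g=\frac1D\sum_{l\le D}(1+\Sigma_{g,l})^{-1/2}$$
has the stated properties.

Since $\hat\theta_3=0$, a prize state has estimated value $3\beta_g(1+\Sigma_{g,l})^{-1/2}\le1$. The rare states have total probability at most $1/\Gamma$ and estimated values in $[0,3]$. Consequently
$$0\le(\mathbb P_2\overline V_3)(e)-\sum_{g:\,e_g=e}\beta_gv_g\le3/\Gamma.\tag{7}$$

**Steps 2 and 1.** By data splitting, $\overline V_{h+1}^k$ is independent of $\mathcal D_h$. For a one-hot feature observed $n'$ times, the ridge prediction is the sum of its labels divided by $n'+1$. The labels lie in $[0,4]$. By Hoeffding's inequality, the prediction is within the bonus $\alpha/\sqrt{n'+1}$ of the mean label, except with probability $2e^{-\alpha^2/32}$.

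At step 1 we have $n'=N/3$. At step 2, the calibration states ensure $n'\ge N\Gamma^{-9}/6$, except with probability $e^{-\Omega(\Gamma^3)}$. Twice the bonus is then at most $2\sqrt{6\Gamma^9/d}\le1/\Gamma$. Truncation is inactive, because the estimates are nonnegative and less than one. Therefore
$$0\le\overline Q_h^k-\mathcal T_h^{\pi^k}\overline Q_{h+1}^k\le1/\Gamma\qquad(h=1,2).\tag{8}$$
Together, (7) and (8) prove (4). They also prove optimism, which is trivial at step 3.

**Consistency.** If $q_j(t)\ge1/\Gamma$, then $\mathrm{floor}_j$ is off. By (4), the mean error at the ladder state is thus at most
$$4\Delta+\tfrac13\big(\Delta^2+(J+1)/\Gamma\big)+\Delta^2\le5\Delta.$$
At a clock state the error is at most $19\Delta$. The calibration states have total probability at most $B\Gamma^{-9}$. With (8), this gives (1B) for $\epsilon=20\Delta$.

The total failure probability is at most $e^{1/\Delta^2}\cdot O(d)\,e^{-\Omega(\Gamma^3)}\le e^{-1/\Delta}$. ∎

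### C.3 Proof of Lemma 3

Treat absent gates as off, with $v_g=0$. By (4), $\dot x_i$ is within $\Delta$ of $17-18v_{\mathrm{wait}_i}+2v_{\mathrm{hold}_i}$. This gives four rules.

1. We always have $-2\le\dot x_i\le20$.
2. If $\mathrm{wait}_i$ is off, then $\dot x_i\ge16$.
3. If $\mathrm{wait}_i$ is on and $\mathrm{hold}_i$ is off, then $\dot x_i\le-1/2$.
4. If $\mathrm{hold}_i$ is on, then $\dot x_i>0$.

**Order of firing.** We show by induction that $\dot x_i\ge16$ after $T_i$, so that clock $i$ is high from $T_i+\omega/8$ on. For $i=-M$ this is rule 2, and rules 1 and 2 give $3\omega/20\le T_{-M}\le\omega$.

Let $i>-M$. The gate $\mathrm{wait}_i$ is on until $T_{i-1}$, and $\mathrm{hold}_i$ is off whenever $x_i\ge-6\omega$. By rule 3,
$$x_i\le-6\omega\quad\text{on }[0,T_{i-1}].\tag{9}$$
Rule 1 gives $T_i\ge T_{i-1}+3\omega/20>T_{i-1}+\omega/8$. Thus $\mathrm{wait}_i$ is off after $T_i$, and rule 2 completes the induction.

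**Intervals between firings.** Let $s_i=0$ for $i\le0$ and $s_i=T_{i-2}$ for $i\ge1$. Put $\rho_i=T_{i-1}-s_i$. For $i\ge1$ and $t\le s_i$, the gate $\mathrm{hold}_i$ is on whenever $x_i\le-8\omega$. By rule 4, or by the initial condition if $i\le0$, we have $x_i(s_i)\ge-8\omega$.

After time $s_i+\omega$, the gate $\mathrm{hold}_i$ is off. Rules 1 and 3, with (9), then give
$$-8\omega-2\rho_i\le x_i(T_{i-1})\le-3\omega-\rho_i/2.$$
The slope of $x_i$ always lies in $[-2,20]$, and it is at least $16$ after $T_{i-1}+\omega$. Hence
$$\rho_i/40\le\tau_i\le2\omega+\rho_i/8.\tag{10}$$

For $i\le0$ we have $\rho_i=T_{i-1}$, so $\frac{41}{40}T_{i-1}\le T_i\le2T_{i-1}+2\omega$. Thus $T_0\le3\cdot2^M\omega$. Since $(41/40)^{150}>40$, we also get $\tau_0\ge40^{J+1}\omega$.

For $i\ge1$ we have $\rho_i=\tau_{i-1}$. The lower bound in (10) gives $\tau_i\ge40\omega$ for $0\le i\le J$. The upper bound then gives $\tau_i\le(\frac1{20}+\frac18)\tau_{i-1}\le\tau_{i-1}/5$. In particular, $T_J\le2T_0$. ∎

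### C.4 Proof of Lemma 4

Write $\epsilon=\epsilon_i$. We use two standard facts about $n'$ independent transitions with Gram matrix $\Sigma$. Each holds with probability at least $1-\delta'$.

- For a fixed next-step value function in $[0,H]$, the ridge estimate of its Bellman backup $\theta$ satisfies $\|\hat\theta-\theta\|_{I+\Sigma}=O\big(H\sqrt{d\log((2+n')/\delta')}\big)$ (Abbasi-Yadkori et al., 2011, Theorem 2).
- With $\lambda=8\log(d/\delta')$, we have $\lambda I+\Sigma\succeq\frac12(\lambda I+\mathbb E\Sigma)$. This is the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), applied after conjugation by $(\lambda I+\mathbb E\Sigma)^{-1/2}$.

We take a union bound over all steps, iterations and tests associated with the first $F_0+1$ datasets, where $F_0=O(dH\iota)$ is the bound on refreshes derived below.

**Optimism.** Condition on the history before a dataset is drawn, and consider the iterates that would result if it were never refreshed. For these iterates, $\overline V_{h+1}^k$ depends only on $\mathcal D_{h+1},\dots,\mathcal D_H$. The actual iterates agree with them until the next refresh. The first fact therefore gives
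$$0\le\overline Q_h^k-\mathcal T_h^{\pi^k}\overline Q_{h+1}^k\le2\min\{b_h,H\}.$$

**Consistency.** Since $X\in[0,H^2]$, Chernoff's inequality shows that a tested policy $\pi$ has $\mathbb E_\pi X\le\epsilon/6$ if it passes, and $\mathbb E_\pi X\ge\epsilon/24$ if it fails.

Between tests, each logit increases by an amount in $[0,\eta mH]=[0,1/H]$. Trajectory probabilities therefore grow by a factor of at most $e$. It follows that
$$\overline V_1^k(s_1)-V^{\pi^k}\le2\,\mathbb E_{\pi^k}X\le2e\epsilon/6\le\epsilon.$$

**Number of episodes.** Let $\Lambda_h=I+n\sum_{\pi\in\Pi}\mathbb E_\pi\phi_h\phi_h^\top$. If $\pi$ fails a test, then Cauchy–Schwarz and the second fact give
$$(\epsilon/24)^2\le O(H\alpha^2\iota)\sum_h\mathrm{tr}\big(\Lambda_h^{-1}\mathbb E_\pi\phi_h\phi_h^\top\big).$$
By the choice of $n$, the sum is at least $1/n$. For $Y\succeq0$ we have $\det(\Lambda+Y)\ge(1+\mathrm{tr}(\Lambda^{-1}Y))\det\Lambda$. Appending $\pi$ to $\Pi$ therefore at least doubles $\prod_h\det\Lambda_h$.

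After $F$ refreshes this product is at most $(1+nF)^{dH}$, so $F\le F_0=O(dH\iota)$. The number of episodes in the phase is at most
$$F_0^2Hn+(F_0+\lceil K_i/m\rceil)\,n_0=\tilde O\big((d^3H^6+H^5\log A)/\epsilon^2\big).\qquad∎$$
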